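# Halving the Ex-Post Privacy Bound of the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In accuracy-first differential privacy, a mechanism announces its privacy bound after it has run. Räisä, Koskela and Honkela made this bound a separate output, so it may depend on the noise that the mechanism happened to draw. We ask how small the bound can be made in this way while the rest of the output keeps exactly its distribution. For the Gaussian mechanism in fixed dimension, the answer as $\delta\to0$ is the midpoint between the usual bound and the largest realised privacy loss. This is half of the usual bound on almost every run. We give an explicit rule that attains it, and prove that the rule is optimal run by run to second order. The rule also halves the bound of the adaptively stopped Brownian mechanism, and the saved budget can be spent under ordinary $(\epsilon,\delta)$-differential privacy. We determine the optimal factor for every limiting ratio between the dimension and $\ln(1/\delta)$: it ranges from $1/2$ to $1$ and is given by a differential equation. For ex-post Rényi privacy of large order in fixed dimension, the optimal factor is $0.6476\ldots$

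## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) normally fixes its bound before any data is touched. The accuracy-first approach of Ligett et al. (2017) lets the bound be determined during the computation. The resulting *ex-post* guarantee was originally expressed through a function of the released value.

To define post-processing, Räisä et al. (2025) changed this convention. Their mechanisms return a pair $(y,\epsilon)$, and the guarantee must cover what $\epsilon$ itself reveals. They observe that the two conventions are equivalent, since $\epsilon$ can be appended to $y$. However, the change allows a new question:

> *If the distribution of $y$ is prescribed on every dataset, how small can $\epsilon$ be?*

The Gaussian mechanism appears to leave no room, because its exact privacy curve is known (Balle and Wang, 2018). But that curve is determined by rare large values of the noise, and the curator can see whether one occurred. The difficulty is that any statement about the noise, combined with $y$, is a further statement about the data. We show that a suitable statement saves more than it costs, and we find how much.

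**Contributions**

1. We show that a bound chosen from the release alone, or from the data alone, gives no first-order improvement for the Gaussian mechanism (Section 3).
2. We give an explicit rule that uses both. It asymptotically halves the bounds of the Gaussian and Brownian mechanisms in low dimension, and the standard bound of any zero-concentrated DP mechanism with few outputs. The saved half can be spent under ex-ante DP (Section 4).
3. We prove that the rule is optimal to second order in fixed dimension, and find the optimal factor in all dimensions (Section 5).
4. We find the optimal factor for ex-post Rényi DP in fixed dimension (Section 6).

Table 1 summarises the factors. Full proofs are in Appendix A.

**Table 1.** Smallest expected bound for the $m$-dimensional Gaussian mechanism, as a limiting fraction of the best constant bound. Here $N=\ln(1/\delta)$.

| Ex-post definition | Dimension | Optimal factor | Result |
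|---|---|---|---|
| Probabilistic or approximate | $m=o(N)$ | $1/2$ | Theorems 4.2, 5.1 |
| Probabilistic or approximate | $N/m\to\nu\in(0,\infty)$ | $c(\nu)<1$ | Theorem 5.2 |
| Probabilistic or approximate | $N=o(m)$ | $1$ | Theorem 5.2 |
| Rényi, $\alpha\to\infty$ | fixed | $0.6476\ldots$ | Theorem 6.1 |

### 1.1 Related Work

The bounds of Whitehouse et al. (2022) and Räisä et al. (2025) for the Brownian mechanism depend only on the final noise variance. They therefore cannot go below the ex-ante Gaussian bound at that variance. Cohen and Lyu (2023) and Taylor et al. (2026) save privacy by accounting for realised outputs. For Gaussian sums, Theorem 3.2 shows that the output alone is not enough.

The closest work is by Redberg and Wang (2021), who study privacy losses that depend on both data and output, and publish them privately. Papernot et al. (2018) publish data-dependent Rényi bounds. As Redberg et al. (2023) point out, such publication does not improve the DP parameter of the mechanism. Their generalised propose-test-release obtains a formal guarantee by testing for a favourable dataset and possibly withholding the output. In our main example all datasets are equally unfavourable, and the output is never withheld.

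Other work replaces Gaussian noise by distributions that are better in low dimension (Geng et al., 2020; Joseph et al., 2025; Wei et al., 2026). Wei et al. also prove asymptotic optimality of Gaussian noise in high dimension. We keep the Gaussian distribution, but the pieces into which we split it have exponential flanks, like truncated Laplace and $\ell_2$ noise.

## 2 Background

**Common Notations** We write $X\sim X'$ for neighbouring datasets, and $\Pr_X$, $\mathbb E_X$ and $p_X$ for probability, expectation and density on input $X$. Throughout, $N=\ln(1/\delta)$, $\xi\sim\mathcal N(0,I_m)$, and $\Lambda$ is an independent standard Laplace variable. We define $\zeta_{m,\delta}$ by $\Pr(\|\xi\|>\zeta_{m,\delta})=\delta$. It satisfies $\zeta_{m,\delta}\le\sqrt m+\sqrt{2N}$, and equals $\sqrt{2N}+o(1)$ for fixed $m$ as $\delta\to0$.

### 2.1 Ex-Post Privacy

**Definition 2.1** (Whitehouse et al., 2022; Ghazi et al., 2025; Räisä et al., 2025). Let a mechanism return $(y,\epsilon)$ with $\epsilon\ge0$, and let $L=\ln\big(p_X(y,\epsilon)/p_{X'}(y,\epsilon)\big)$. With each condition required for all $X\sim X'$, the mechanism is

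- *$\delta$-probabilistically ex-post private* if $\Pr_X(L>\epsilon)\le\delta$;
- *$\delta$-approximately ex-post private* if $\Pr_X(S)\le\mathbb E_{X'}[e^\epsilon 1_S]+\delta$ for all measurable sets $S$ of pairs;
- *$\alpha$-ex-post Rényi DP* (RDP), for $\alpha>1$, if $\int e^{(1-\alpha)\epsilon}p_X^\alpha p_{X'}^{1-\alpha}\le1$.

A post-processing replaces $y$ by a randomised function of $(y,\epsilon)$ and keeps $\epsilon$. We need two elementary facts that Räisä et al. leave open.

**Lemma 2.2.** *Probabilistic ex-post privacy implies approximate ex-post privacy with the same $\delta$. The latter is immune to post-processing.*

We prove our upper bounds for the probabilistic definition and our lower bounds for the approximate one, so both apply to both.

### 2.2 The Gaussian and Brownian Mechanisms

For $f$ with values in $\mathbb R^m$ and $\ell_2$-sensitivity $\Delta$, the Gaussian mechanism releases $y=f(X)+\sigma\xi$. We set $\mu=\Delta/\sigma$. Its best ex-ante $\delta$ at bound $b$ is
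$$\delta_G(b)=\mathbb E(1-e^{b-G})_+,\qquad G\sim\mathcal N(\mu^2/2,\mu^2).$$
Unless stated otherwise, limits are taken in the regime
$$\delta\to0,\qquad \mu\sqrt{2N}=\epsilon_0\ \text{ fixed},\tag{1}$$
in which the best constant bound tends to $\epsilon_0$.

Our upper bounds hold for every $f$. Our lower bounds concern the *vector sum*: $X$ is a finite multiset of points in the unit ball of $\mathbb R^m$, $f(X)$ is their sum, and neighbours differ by adding or removing a point.

We use the Brownian mechanism in the equivalent form of Räisä et al. (2025, Theorem 5.2). An analyst observes $\tilde y_i\sim\mathcal N(f(X),\sigma_i^2I_m)$ for a bounded number of rounds, choosing the variances and the stopping time from earlier observations. The final variance is $T=(\sum_i\sigma_i^{-2})^{-1}$, and the final estimate is $\hat y=T\sum_i\sigma_i^{-2}\tilde y_i$.

## 3 Accountants for a Fixed Release

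**Definition 3.1.** An *accountant* for a mechanism $\mathcal M$ is a randomised function $\mathcal A(X,y)\ge0$. It satisfies an ex-post definition if the mechanism that draws $y\sim\mathcal M(X)$ and returns $(y,\mathcal A(X,y))$ does.

An accountant cannot change the accuracy of $y$. To lower the Gaussian bound, it needs both of its arguments.

**Theorem 3.2.** *Suppose a $\delta$-approximately ex-post private accountant for the Gaussian vector sum ignores $X$, or ignores $y$. Then for every $b\ge0$,*
$$\inf_X\Pr\nolimits_X(\epsilon\le b)\le\delta/\delta_G(b).$$
*Consequently, $\liminf\sup_X\mathbb E_X\epsilon\ge\epsilon_0$.*

*Proof idea.* Averaging over datasets turns any accountant into one that reads only the noise. If one argument was ignored, the average reads nothing.

## 4 The Midpoint Accountant

The privacy loss of a small shift is governed by the slope of the negative log-density. For Gaussian noise this function is $r^2/2$, and it must be controlled up to $z\approx\sqrt{2N}$, where its slope is $z$. However, the chord from $r$ to $z$ has slope only $(z+r)/2$, and lies above the parabola. The Gaussian density therefore contains a piece with this smaller slope. Our accountant splits the density into such pieces, and reports the slope of the piece that produced the sample.

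**Definition 4.1.** A mechanism has *radius* $r_X(y)\ge0$ with *step* $\mu(y)>0$ if
$$p_X(y)=q(y)\,e^{-r_X(y)^2/2}$$
for some function $q$, and $|r_X(y)-r_{X'}(y)|\le\mu(y)$ whenever $X\sim X'$.

The Gaussian mechanism has radius $\|y-f(X)\|/\sigma$ and step $\Delta/\sigma$.

**Algorithm 1** (Midpoint accountant). The parameters are $\eta>0$ and $z>0$, where $z$ may depend on $y$.

1. Set $r=\min\{r_X(y),z\}$ and $w=z+\eta-r$.
2. Draw $\Lambda$ and set
$$s=\frac{z+\eta+r}{2}+\frac{1+\ln(w/\eta)+\Lambda}{w}.$$
3. Report $\epsilon=\mu|s|$.

**Theorem 4.2.** *Algorithm 1 is $\delta$-probabilistically ex-post private if, for all $X\sim X'$,*
$$\Pr\nolimits_X\big(r_{X'}(y)>\max\{r_X(y),z\}\big)\le\delta.$$
*In particular, it suffices that $\Pr_X(r_X(y)>z-\mu)\le\delta$ for all $X$. With $\eta=1$,*
$$\mathbb E_X[\epsilon\mid y]\le\tfrac{\mu}{2}\big(z+r_X(y)+5\big).$$

*Proof idea.* On $[0,z]$, the joint log-density of $(y,s)$ is an $|s|$-Lipschitz function of the radius.

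**Corollary 4.3.** *The following accountants are $\delta$-probabilistically ex-post private.*

*(a) For the Gaussian mechanism, take $z=\mu+\zeta_{m,\delta}$. With $\eta=1$,*
$$\mathbb E_X\epsilon\le\mu\Big(\tfrac12\sqrt{2N}+\sqrt m+\tfrac{\mu+5}{2}\Big).$$
*With $\eta=1/z$ and fixed $m$,*
$$\epsilon=\tfrac\mu2\big(\sqrt{2N}+\|\xi\|+o_P(1)\big).\tag{2}$$

*(b) For the Brownian mechanism, take $r_X=\|\hat y-f(X)\|/\sqrt T$, $\mu=\Delta/\sqrt T$, $\eta=1$ and, for any fixed $T_0>0$,*
$$z=\mu+\sqrt{(1+T/T_0)\big(2N+m\ln(1+T_0/T)\big)}.$$
*Suppose $T\in[T_-,T_+]$, and both $m\ln(NT_+/T_-)$ and $\Delta^2/T_-$ are $o(N)$ as $\delta\to0$. With $T_0=NT_+$, uniformly over analysts,*
$$\epsilon=\big(\tfrac12+o_P(1)\big)\,\Delta\sqrt{2N/T}.$$

*(c) For a $\rho$-zero-concentrated DP mechanism with $K$ possible outputs, take $r_X=\sqrt{2\ln(1/p_X(y))}$, $\mu=\sqrt{2\rho}$, $\eta=1$ and $z=\mu+\sqrt{2\ln(K/\delta)}$. Then*
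$$\mathbb E_X\epsilon\le\rho+\sqrt{\rho\ln(K/\delta)}+\sqrt{\rho\ln K}+4\sqrt\rho.$$

The standard bound in case (c) is $\rho+2\sqrt{\rho\ln(1/\delta)}$ (Bun and Steinke, 2016).

The saving is visible at finite parameters. Let $m=1$, $\mu=0.1$ and $\delta=10^{-9}$. The best constant bounds are about $0.605$ for the probabilistic definition and $0.535$ for the approximate one. The first condition of Theorem 4.2 involves only one Gaussian tail, so $z=6.1$ suffices. With $\eta=1/2$, a typical run ($|\xi|=0.8$, $\Lambda=0$) reports about $0.43$.

### 4.1 Spending the Saved Budget

Ex-post bounds can be charged against an ex-ante budget (Rogers et al., 2023). Here this shows that the saving is not an artefact of the ex-post definitions.

**Theorem 4.4.** *For the Gaussian mechanism, run Algorithm 1 with $\eta=1$ and $z=\mu+\zeta_{m+2,\delta}$, and let $B=\mu(z+\mu+2)$. Release $(y,s)$, and then run any pure $(B-\epsilon)_+$-DP mechanism chosen from $(y,s)$. The whole interaction is $(B,\delta)$-DP. If $m=o(N)$, then $B\to\epsilon_0$, and $B-\epsilon\to\epsilon_0/2$ in probability.*

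*Conversely, suppose a release $(y,\epsilon)$ with $0\le\epsilon\le B$ remains $(B,\delta)$-DP whichever pure $(B-\epsilon)$-DP mechanism follows it. Then it is $2\delta$-approximately ex-post private.*

*Proof idea.* On the rare runs with a large reported bound, the actual loss is still at most $B$. For the converse, follow the release by randomised response.

A curator can thus publish a Gaussian answer calibrated to essentially the whole budget, and almost always have half of the budget left. By the converse and the next section, no larger fraction can be recovered.

## 5 Optimal Bounds in Every Dimension

Both terms of (2) are necessary, on every dataset and almost every run.

**Theorem 5.1.** *For each $\delta$, take any $\delta$-approximately ex-post private accountant for the Gaussian vector sum, and any dataset $X$. Let $\tau>0$. In any dimension, $\Pr_X(\epsilon\le(\frac12-\tau)\epsilon_0)\to0$. In fixed dimension,*
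$$\Pr\nolimits_X\Big(\epsilon\le\tfrac\mu2\big(\sqrt{2N}+\|\xi\|-\tau\big)\Big)\to0.$$

*Proof idea.* Add records until the observed output has probability $\delta$, and apply group privacy to the runs with a small bound.

In higher dimension, the noise is nearly orthogonal to any particular record, and an optimal accountant must use this too. For $\nu>0$, define
$$I(x)=\frac{x^2-1}{2}-\ln x,\qquad h(j)=\sqrt{\big(1-e^{2(j-\nu)}\big)_+}.$$
For $s>h(0)$, let $x_s$ solve
$$\frac{dx}{dj}=\frac{h(j)}{s-h(j)/x},\qquad x(0)=1.\tag{3}$$
Set
$$s^*=\inf\{s>h(0): I(x_s(j))\le j\text{ for all }j\in[0,\nu]\},\qquad c(\nu)=\frac{s^*}{\sqrt{2\nu}},$$
together with $c(0)=1$ and $c(\infty)=1/2$.

**Theorem 5.2.** *Suppose $N/m\to\nu\in[0,\infty]$. For the Gaussian vector sum, under either probabilistic or approximate ex-post privacy,*
$$\inf_{\mathcal A}\sup_X\mathbb E_X\epsilon\ \longrightarrow\ c(\nu)\,\epsilon_0.$$
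*For $0<\nu<\infty$, we have $c(\nu)<1$ and*
$$\max\Big\{\frac12,\sqrt{\frac{1-e^{-2\nu}}{2\nu}}\Big\}\le c(\nu)\le\frac12+\sqrt{\frac2\nu}.$$

*Proof idea.* Consider the runs that report at most $s\mu\sqrt m$, and suppose they put mass $e^{-mj}$ near radius $x\sqrt m$. Directions with cosine above $h(j)$ to a given record can be absorbed into $\delta$. The other directions limit how fast the mass can decay, and (3) describes the fastest permitted decay. This must fit under the Gaussian mass $e^{-mI(x)}$.

## 6 Ex-Post RDP

The ex-ante RDP bound of the Gaussian mechanism is exactly $\alpha\mu^2/2$ (Mironov, 2017). It can also be lowered, by a different factor.

**Theorem 6.1.** *Fix $m$, and let $\alpha\to\infty$ with $\alpha\mu^2/2=\epsilon_0$ fixed. Over $\alpha$-ex-post RDP accountants for the Gaussian vector sum,*
$$\inf_{\mathcal A}\sup_X\mathbb E_X\epsilon\ \longrightarrow\ c_R\,\epsilon_0,\qquad c_R=\max_{x>0}\frac{x^2}{e^x-1}=0.6476\ldots$$

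*Proof idea.* RDP allows the slope of the negative log-density to grow with its value. The chord is therefore replaced by an exponential curve above the parabola.

## 7 Discussion and Conclusion

**Interpreting Ex-Post Privacy Bounds** Räisä et al. suggest comparing mechanisms through the distributions of their reported bounds. Our results show what such a comparison measures. The Gaussian mechanism with Algorithm 1 reveals more than the Gaussian mechanism alone, yet almost always reports less. A smaller reported bound thus does not identify a less informative mechanism. By Theorem 4.4, it identifies one that leaves more budget for later use.

**Limitations** The optimal factors are asymptotic, and we have not optimised Algorithm 1 at finite $\delta$. The gain vanishes when $m\gg\ln(1/\delta)$, which is the usual situation in model training. In low dimension, a curator who is free to change the noise distribution can do better with Laplace-type noise. The lower bound of Theorem 5.2 is for the worst dataset, whereas Theorem 5.1 holds for each dataset. We have not determined the RDP factor in growing dimension.

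**Conclusion** Once the privacy bound is a separate output, it can be optimised without changing the release. For Gaussian noise, this saves up to half of the bound, by an amount determined by the ratio of the dimension to $\ln(1/\delta)$.

## A Missing Proofs

### A.1 Preliminary Lemmas

**Proof of Lemma 2.2.** Under the probabilistic definition,
$$\Pr\nolimits_X(S)\le\Pr\nolimits_X(S\cap\{L\le\epsilon\})+\delta\le\mathbb E_{X'}[e^\epsilon1_S]+\delta.$$
Integrating over level sets extends the approximate definition from indicators to all $[0,1]$-valued functions of $(y,\epsilon)$. Apply this to the conditional probability that the post-processed pair lies in a given set. ∎

For any event $E\subseteq\{\epsilon\le b\}$, approximate ex-post privacy gives
$$\Pr\nolimits_X(E)\le e^b\Pr\nolimits_{X'}(E)+\delta.\tag{4}$$
The next lemma is a symmetrisation of the classical Hunt–Stein type. Let $\phi$ be the density of $\xi$.

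**Lemma A.1.** *Take a $\delta$-approximately ex-post private accountant for the Gaussian vector sum, and let $p=\inf_X\Pr_X(\epsilon\le b)$. There is a rotation-invariant measure $Q$ with density $a\phi$, where $0\le a\le1$, such that $Q(\mathbb R^m)\ge p$ and*
$$Q(S)\le e^bQ(S+v)+\delta\qquad\text{for all measurable }S\text{ and all }\|v\|\le\mu.\tag{5}$$
*If the accountant ignores $X$ or ignores $y$, then $a$ can be taken constant.*

*Proof.* Let $a_X(\xi)=\Pr(\mathcal A(X,f(X)+\sigma\xi)\le b)$, and write $X+u$ for $X$ with the point $u$ added. By (4), for all $X$, $S$ and $\|u\|\le1$,
$$0\le a_X\le1,\qquad\int a_X\phi\ge p,\qquad\int_Sa_X\phi\le e^b\int_{S-\mu u}a_{X+u}\phi+\delta.$$
The families $(a_X)_X$ satisfying these constraints form a nonempty convex set. It is compact in the product of the weak-* topologies of $L^\infty$. The maps $(a_X)_X\mapsto(a_{X+u})_X$ are continuous and affine, commute, and preserve this set. By the Markov–Kakutani theorem they have a common fixed point. At that point, all $a_X$ equal one function $a$, which gives (5). Averaging over rotations preserves the claims.

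If the accountant ignores $y$, add the constraint that every $a_X$ is constant. If it ignores $X$, add the constraints $a_{X+u}(\cdot)=a_X(\cdot+\mu u)$. Both are closed, linear and preserved by the maps. Both force $a$ to be constant almost everywhere. ∎

**Proof of Theorem 3.2.** With constant $a\ge p$, inequality (5) gives $p\,\delta_G(b)\le\delta$. For fixed $0\le b<b'<\epsilon_0$,
$$\delta_G(b)\ge(1-e^{b-b'})\Pr(G>b')=\delta^{(b'/\epsilon_0)^2+o(1)}.$$
Hence $p\to0$, and $\sup_X\mathbb E_X\epsilon\ge b(1-p)\to b$. ∎

**Lemma A.2.** *Let $V$ be a Lipschitz function of one variable, and let $a=\Pr(\Lambda\ge V)$. Then $a\le e^{-V}$, and $\ln(1-a)$ is Lipschitz with the constant of $V$. Almost everywhere, $(-\ln a)'=\theta V'$, where $\theta\in[0,1]$, and $\theta=1$ wherever $V\ge0$.*

*Proof.* Differentiate $a=e^{-V}/2$ where $V\ge0$, and $a=1-e^V/2$ where $V<0$. ∎

### A.2 The Midpoint Accountant

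**Proof of Theorem 4.2.** Fix $y$ and $s$. For $r\in[0,z]$ and $w=z+\eta-r$, the value of $\Lambda$ that produces $s$ is
$$\Lambda_s(r)=w(s-r)-\frac{w^2}{2}-1-\ln\frac w\eta,\qquad\text{with}\quad\Lambda_s'(r)=r+\frac1w-s.$$
The joint density of $(y,s)$ is $\frac12q(y)\exp\psi_s(r_X(y))$, where
$$\psi_s(r)=-\frac{r^2}{2}+\ln w-|\Lambda_s(r)|$$
on $[0,z]$. For $r>z$, the last two terms keep their values at $z$.

The function $\Lambda_s$ is strictly convex, so it has at most two zeros. Elsewhere on $(0,z)$,
$$\psi_s'(r)=\begin{cases}-s&\text{if }\Lambda_s(r)<0,\\ s-2(r+1/w)&\text{if }\Lambda_s(r)>0.\end{cases}\tag{6}$$
Since $w\ge\eta$, the second case implies $s>r+1/w>0$. Hence $|\psi_s'|\le|s|$ on $(0,z)$. For $r>z$, we have $\psi_s'(r)=-r\le|s|$.

It follows that $\psi_s(r_X)-\psi_s(r_{X'})\le\mu|s|$ whenever $r_{X'}\le\max\{r_X,z\}$. This condition does not involve $s$, so we may add the densities at $s$ and $-s$. We obtain $L\le\epsilon$ outside an event of probability at most $\delta$. The second sufficient condition follows from $r_{X'}\le r_X+\mu$.

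If $\eta=1$, then $w\ge1$ and $0\le(1+\ln w)/w\le1$. Thus $|s|\le(z+1+r)/2+1+|\Lambda|$, and $\mathbb E|\Lambda|=1$. ∎

**Proof of Corollary 4.3.** (a) On input $X$, the radius is $\|\xi\|$, so Theorem 4.2 applies. The first bound uses $\mathbb E\|\xi\|\le\sqrt m$. For fixed $m$, we have $z=\sqrt{2N}+o(1)$ and $w=z-O_P(1)$. With $\eta=1/z$, the second term of $s$ is $O_P(\ln z/z)$, which gives (2).

(b) Completing the square gives
$$\sum_i\frac{\|\tilde y_i-f(X)\|^2}{\sigma_i^2}=\sum_i\frac{\|\tilde y_i-\hat y\|^2}{\sigma_i^2}+\frac{\|\hat y-f(X)\|^2}{T}.$$
The analyst's choices contribute factors that do not depend on $X$. So $r_X$ is a radius for the full transcript, with step $\Delta/\sqrt T$.

We bound it by the method of mixtures (Robbins, 1970). For each $v\in\mathbb R^m$, the product
$$\prod_i\exp\Big(\frac{\langle v,\tilde y_i-f(X)\rangle}{\sigma_i^2}-\frac{\|v\|^2}{2\sigma_i^2}\Big)$$
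is a martingale with mean one. Averaging over $v\sim\mathcal N(0,T_0I_m)$ gives
$$\mathbb E_X\Big[(1+T_0/T)^{-m/2}\exp\frac{r_X^2}{2(1+T/T_0)}\Big]=1.$$
By Markov's inequality, for every $t>0$,
$$\Pr\nolimits_X\Big(r_X^2>(1+T/T_0)\big(2t+m\ln(1+T_0/T)\big)\Big)\le e^{-t}.$$
Taking $t=N$ proves privacy. Under the further assumptions, $z=(1+o(1))\sqrt{2N}$, and taking $t=\sqrt N$ gives $r_X=o_P(\sqrt N)$. Finally, $s=(z+r)/2+O_P(1)$.

(c) By definition, $\sum_yp_X(y)^\alpha p_{X'}(y)^{1-\alpha}\le e^{\alpha(\alpha-1)\rho}$ for all $\alpha>1$. Keeping one term gives
$$r_{X'}^2\le\frac{\alpha}{\alpha-1}r_X^2+\alpha\mu^2.$$
The infimum of the right side over $\alpha$ is $(r_X+\mu)^2$, so $r_X$ is a radius with step $\mu$. Also,
$$\Pr\nolimits_X(r_X>z-\mu)=\Pr\nolimits_X(p_X(y)<\delta/K)\le\delta.$$
The entropy of $y$ is at most $\ln K$, so $\mathbb E_Xr_X\le\sqrt{2\ln K}$. Apply Theorem 4.2. ∎

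**Proof of Theorem 4.4.** Since $2|\Lambda|$ is chi-squared with two degrees of freedom, the event $\|\xi\|^2+2|\Lambda|\le\zeta_{m+2,\delta}^2$ has probability $1-\delta$. On this event, $r=\|\xi\|\le z-\mu$ and $|\Lambda|/w\le(z+r)/2$. Hence $0\le s\le z+r+2$.

Every $t$ between $r_X$ and $r_{X'}$ lies in $[0,z]$, and we apply (6) there.

- If $\Lambda_s(t)<0$, then $|\psi_s'(t)|=s<(z+1+t)/2+1\le z+2$.
- If $\Lambda_s(t)>0$, then $-(z+1)\le\psi_s'(t)\le s-t\le z+\mu+2$.

The loss of $(y,s)$ is therefore at most $B$. By the proof of Theorem 4.2, it is also at most $\epsilon$. The total loss is at most $\min\{\epsilon,B\}+(B-\epsilon)_+=B$, which proves $(B,\delta)$-DP. If $m=o(N)$, then $z=(1+o(1))\sqrt{2N}$ and $r=o_P(\sqrt N)$, which gives the limits.

For the converse, fix $X\sim X'$ and put $b=B-\epsilon$. Follow the release by $b$-DP randomised response on the bit "the dataset is $X$". Apply $(B,\delta)$-DP to the event that $L>\epsilon$ and the response is "yes":
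$$\int\frac{e^b}{1+e^b}\,(p_X-e^\epsilon p_{X'})_+\le\delta.$$
The first factor is at least $1/2$, so $\int(p_X-e^\epsilon p_{X'})_+\le2\delta$. ∎

### A.3 The Run-by-Run Lower Bound

**Proof of Theorem 5.1.** Write $z_0=\sqrt{2N}$. Fix $a\in\mathbb R$, $d>0$ and a unit vector $u$. Set $b=\mu(z_0+a)/2$ and
$$E=\{\epsilon\le b,\ \langle y-f(X),u\rangle\ge\sigma(a+2d)\}.$$
We first show that $\Pr_X(E)\to0$, uniformly in the dimension.

Let $Z$ be $X$ with $k=\lceil(z_0-a-d)/\mu\rceil$ copies of $-u$ added. Then $\Pr_Z(E)\le\Pr(\xi_1\ge z_0+d)\le\delta$. Iterating (4) gives
$$\Pr\nolimits_X(E)\le e^{kb}\big(\Pr\nolimits_Z(E)+k\delta\big)\le(k+1)e^{kb-N}.$$
Here $k=O(N)$, and
$$kb\le\tfrac12(z_0+a)(z_0-a-d+\mu)=N-\tfrac12dz_0+O(1).$$
So $\Pr_X(E)\to0$.

For the first claim, eventually $(\frac12-\tau)\epsilon_0\le b$. The upper limit of the probability in question is therefore at most $\Pr(\xi_1<a+2d)$. Let $a\to-\infty$.

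For the second claim, fix $M$ and take $d=\tau/6$. Choose finitely many unit vectors such that every $\xi$ with $\|\xi\|\le M$ has $\langle\xi,u\rangle\ge\|\xi\|-\tau/3$ for one of them. For such $\xi$, the interval $[\|\xi\|-\tau,\|\xi\|-2\tau/3]$ contains a multiple $a$ of $\tau/3$, taken from a fixed finite set. The event in the claim, intersected with $\{\|\xi\|\le M\}$, is thus covered by finitely many events $E$. Let $M\to\infty$. ∎

### A.4 The Optimal Factor in Growing Dimension

**Lemma A.3.** *Let $0<\nu<\infty$.*

*(a) If $s>s^*$, there is $\nu'>\nu$ such that, with $\nu'$ in place of $\nu$, we have $s>h(0)$ and $I(x_s(j))<j$ for all $j>0$.*

*(b) We have $h(0)<s^*<\sqrt{2\nu}$ and $s^*\le2+\sqrt{\nu/2}$.*

*Proof.* On $x\ge1$, the right side of (3) is continuous, nonnegative, Lipschitz in $x$, and bounded by $C=h(0)/(s-h(0))$. It is strictly decreasing in $s$ for $j<\nu$, and zero for $j\ge\nu$. Hence $x_s(j)$ is continuous in $(s,\nu,j)$, strictly decreasing in $s$ for $j>0$, and constant for $j\ge\nu$.

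Let $\Omega$ be the set of $(s,\nu)$ with $s>h(0)$ and $I(x_s(j))<j$ for all $j>0$. Since $I(1+t)\le t^2$ for $t\ge0$, we have $I(x_s(j))\le C^2j^2$. The strict inequality thus holds for small $j$, locally uniformly in $(s,\nu)$. By compactness, $\Omega$ is open. As $I$ increases on $[1,\infty)$, every $s>s^*$ has $(s,\nu)\in\Omega$. This proves (a).

Next let $s=\sqrt{2\nu}>h(0)$, and let $\bar x(j)\ge1$ be the inverse of $I$. For $0<j\le\nu$, the inequality $e^t\ge1+t$ gives
$$\bar x^2h(j)^2=\bar x^2-e^{\bar x^2-1-2\nu}\le2\nu.$$
So $\bar x'=1/(\bar x-1/\bar x)$ is at least the right side of (3) evaluated at $\bar x$. Since $\bar x>x_s$ for small $j>0$, Grönwall's inequality gives $\bar x>x_s$ on $(0,\nu]$. Thus $(\sqrt{2\nu},\nu)\in\Omega$, and openness gives $s^*<\sqrt{2\nu}$.

The inverse $J$ of $x_s$ on $[0,\nu)$ solves
$$J'(x)=\frac{s}{h(J(x))}-\frac1x,\qquad J(1)=0.\tag{7}$$
This equation is regular near $x=1$ even for $s=h(0)$. In that case $J'(1)=I'(1)=0$ and $J''(1)=1<2=I''(1)$, so $J(x)<I(x)$ at some $x>1$ close to $1$. This persists for all $s$ slightly above $h(0)$. Hence $s^*>h(0)$.

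Finally, let $t=1+\sqrt{\nu/2}$ and $s=1+t$. Then $x_s(j)\le1+j/t$. For $j\le\nu$,
$$I(x_s(j))\le\frac jt+\frac{j^2}{2t^2}\le j\Big(\frac1t+\frac{(t-1)^2}{t^2}\Big)\le j.\qquad∎$$

**Proof of Theorem 5.2.** First let $0<\nu<\infty$. Then $\delta=e^{-m\nu+o(m)}$ and $\mu\sqrt m\to\epsilon_0/\sqrt{2\nu}$.

Write $x=\|\xi\|/\sqrt m$, and let $\omega$ be the cosine between $\xi$ and a fixed direction. These are independent. Put $\Theta(t)=-\frac12\ln(1-t^2)$, so that $\Theta(h(j))=\nu-j$ for $j\le\nu$. We use two standard facts.

- The density of $x$ is $C_mx^{-1}e^{-mI(x)}$ with $C_m=O(\sqrt m)$. Its tail beyond $t$, on either side of $1$, is at most $e^{-mI(t)}$.
- For $0\le t<1$, we have $\Pr(\omega\ge t)\le e^{-(m-1)\Theta(t)}$. For fixed $t$ and $\kappa>0$, we have $\Pr(t\le\omega\le t+\kappa)=e^{-m\Theta(t)+o(m)}$.

*Upper bound.* Fix $s>s^*$ and take $\nu'$ from Lemma A.3(a). In this part, $h$, $x_s$ and $J$ are defined using $\nu'$. Choose $j_1\in(\nu,\nu')$ and put $x_1=x_s(j_1)$.

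Let $W=J-I$ on $[1,x_1]$, extended by constants on both sides. Then $W$ is $K$-Lipschitz for some $K$, zero on $[0,1]$, and positive on $(1,\infty)$. Extend $J$ by zero to $[0,1]$, and put $g=s/h(J)$. This is continuous and nondecreasing on $[0,x_1]$, with $g(0)>1$. Take $\tau\in(0,j_1-\nu)$ so small that $W(x)<\tau$ implies $x\le g(0)$.

The accountant reports
$$b=\mu\sqrt m\,(s+\tau)\quad\text{if }\Lambda\ge m(W(x)-\tau),$$
and $b'=b+2\epsilon_0+K\mu\sqrt m$ otherwise. Since $x\to1$ in probability and $b'=O(1)$, we have $\mathbb E_X\epsilon\to\epsilon_0(s+\tau)/\sqrt{2\nu}$.

To check privacy, fix $X\sim X'$. The output with noise $\xi$ under $X$ has noise $\xi+v$ under $X'$, where $\|v\|\le\mu$ and we may assume $v\ne0$. Let $x'=\|\xi+v\|/\sqrt m$, and measure $\omega$ against $v$. Let $a(x)$ be the probability of reporting $b$.

By Lemma A.2, the report $b'$ adds at most $K\mu\sqrt m$ to the Gaussian loss. The total then exceeds $b'$ only if the Gaussian loss exceeds $2\epsilon_0$, which has probability $o(\delta)$.

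With the report $b$, the loss is $m(F(x')-F(x))$, where $F(x)=x^2/2-m^{-1}\ln a(x)$. On $(0,1)$, we have $F'=x$. On $(1,x_1)$, equation (7) gives $W'=g-x$, so $F'=(1-\theta)x+\theta g$. By the choice of $\tau$, it follows that $0\le F'\le g$ on $(0,x_1)$.

Choose $x_0<1$ with $I(x_0)=\nu'$. We have $\|\xi+v\|-\|\xi\|\le\mu\omega_++\mu^2/(2\|\xi\|)$. So, uniformly over $x\in[x_0,x_1-\mu/\sqrt m]$,
$$L\le\mu\sqrt m\,\big(g(x)\,\omega_++o(1)\big).$$
For large $m$, a run that reports $b$ can therefore have $L>b$ only in three cases.

1. $x<x_0$. This has probability at most $e^{-m\nu'}$.
2. $x>x_1-\mu/\sqrt m$. Since $a\le e^{-m(W-\tau)}$, this has probability at most $e^{-m(j_1-\tau)+o(m)}$.
3. $x\in[x_0,x_1]$ and $\omega>h(J(x))$. Since $I+W\ge J$, this has probability at most
$$\int_{x_0}^{x_1}\frac{C_m}{x}\,e^{-mI(x)}e^{-m(W(x)-\tau)}e^{-(m-1)(\nu'-J(x))}\,dx\le e^{-m(\nu'-\tau)+o(m)}.$$

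All three probabilities are $o(\delta)$, uniformly over $X\sim X'$. The accountant is thus eventually $\delta$-probabilistically ex-post private. Let $\tau\to0$ and $s\downarrow s^*$.

*Lower bound.* Fix $0<s<s^*$ and $b=s\mu\sqrt m$. It suffices to show that $\inf_X\Pr_X(\epsilon\le b)\to0$ for every sequence of accountants. Suppose that this quantity stays bounded away from zero along a subsequence, and take $Q$ from Lemma A.1.

Call $(x,j)$ *reachable* if every neighbourhood $U$ of $x$ satisfies
$$\liminf\frac1m\ln Q\big(\|\xi\|/\sqrt m\in U\big)\ge-j.$$
The pair $(1,0)$ is reachable. Since $Q$ is dominated by the Gaussian measure, every reachable pair has $I(x)\le j$.

We claim the following. If $(x,j)$ is reachable, and $\omega\in[0,1)$ and $t>0$ satisfy $j+\Theta(\omega)+st<\nu$, then so is the pair
$$x'=\sqrt{x^2+2xt\omega+t^2},\qquad j'=j+st-\ln(x'/x).\tag{8}$$

To prove this, let $S$ consist of the points with scaled radius within $\kappa$ of $x$, and cosine to $e_1$ in $[\omega,\omega+\kappa]$. Rotation invariance gives $Q(S)\ge e^{-m(j+\Theta(\omega))-o(m)}$. Iterate (5) for $k=\lceil t\sqrt m/\mu\rceil=O(m)$ steps. Since $kb=mst+O(1)$,
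$$Q(S+t\sqrt m\,e_1)\ge e^{-kb}Q(S)-k\delta\ge e^{-m(j+\Theta(\omega)+st)-o(m)}.$$
As $\kappa\to0$, the scaled radii and cosines in the shifted set converge to $x'$ and $\omega'=(x\omega+t)/x'$, uniformly in $m$. The shift preserves the component orthogonal to $e_1$, so $\Theta(\omega')=\Theta(\omega)+\ln(x'/x)$. By rotation invariance, the mass of the shifted set is at most the mass of its shell times the probability of a spherical cap containing its directions. Dividing by that probability and letting $\kappa\to0$ proves the claim.

By Lemma A.3(b), we can choose $s_1$ with $\max\{s,h(0)\}<s_1<s^*$. By the definition of $s^*$ and continuity, some $j_1<\nu$ has $I(x_{s_1}(j_1))>j_1$. Put $\beta=s/s_1<1$, and iterate (8) from $(1,0)$ with $\omega=\beta h(j)$.

On compact subsets of $[0,\nu)$, the quantity $j+\Theta(\beta h(j))$ stays uniformly below $\nu$. All steps there are therefore permitted when $t$ is small. Up to an error of $O(t^2)$ per step, the iteration is Euler's method for
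$$\dot x=\beta h(j),\qquad\dot j=s-\beta h(j)/x.$$
Here $\dot j\ge s-\beta h(0)>0$, and $dx/dj$ is given by (3) with parameter $s_1$. As $t\to0$, we obtain reachable pairs converging to $(x_{s_1}(j_1),j_1)$. Some of them have $I(x)>j$, which is a contradiction.

*Remaining claims.* The inequalities for $c(\nu)$ follow from Lemma A.3(b) and Theorem 5.1. The case $\nu=\infty$ follows from Corollary 4.3(a) and Theorem 5.1.

For $\nu=0$, the constant $\mu\sqrt{2N}+\mu^2/2$ gives the upper bound. For the lower bound, an accountant in dimension $m$ yields one in any smaller dimension: pad the records with zeros, draw the extra noise, and discard it afterwards. This is approximately ex-post private by Lemma 2.2. The lower limit is therefore at least $c(\nu')\epsilon_0$ for every $\nu'>0$, and $c(\nu')\to1$ as $\nu'\to0$. ∎

### A.5 Ex-Post RDP

**Proof of Theorem 6.1.** Put $\lambda=\alpha-1$ and $n=\lambda^2\mu^2$. Then $n\to\infty$ and $n/(2\lambda)\to\epsilon_0$.

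*Lower bound.* We adapt the probability preservation argument of Mironov (2017). Let $\gamma=\lambda/\alpha$. For $E\subseteq\{\epsilon\le b\}$, Hölder's inequality gives $\Pr_X(E)\le(e^b\Pr_{X'}(E))^\gamma$. Hence, for $Z$ at distance $k$ from $X$,
$$\ln\Pr\nolimits_X(E)\le\lambda b(1-\gamma^k)+\gamma^k\ln\Pr\nolimits_Z(E).$$
Fix $0<c<c_R$, and $x>0$ with $c(e^x-1)<x^2$. Take $b=cn/(2\lambda)$ and, for fixed $M$,
$$E=\{\epsilon\le b,\ \langle y-f(X),e_1\rangle\ge-\sigma M\}.$$
Form $Z$ by adding $k=\lceil x\lambda\rceil$ copies of $-e_1$. Eventually $\ln\Pr_Z(E)\le-(k\mu-M)^2/2$, so
$$\ln\Pr\nolimits_X(E)\le\frac n2\big(c(1-e^{-x})-x^2e^{-x}+o(1)\big)\to-\infty.$$
Letting $M\to\infty$ shows that $\Pr_X(\epsilon\le b)\to0$, while $b\to c\epsilon_0$.

*Upper bound.* Now write $x=\|\xi\|/\sqrt n$. Its value $x'$ under a neighbouring dataset satisfies $|x'-x|\le1/\lambda$. Fix $c\in(c_R,1)$, and let
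$$W(x)=\frac c2(e^x-1)-\frac{x^2}{2}$$
on $[0,2]$, extended by a constant. It is positive for $x>0$, and $K$-Lipschitz for some $K$. Choose $\tau>0$ so small that $c+4\tau<1$, and that $W(x)<\tau$ implies $x\le c/2$.

Report $b=n(c/2+2\tau)/\lambda$ if $\Lambda\ge n(W(x)-\tau)$, and $b'=\epsilon_0+(nK+1)/\lambda$ otherwise. Since $x\to0$ in probability and $b'=O(1)$, we have $\mathbb E_X\epsilon\to(c+4\tau)\epsilon_0$.

By Lemma A.2 and the ex-ante RDP bound, the report $b'$ contributes at most $e^{\lambda\epsilon_0+nK-\lambda b'}=1/e$ to the integral in Definition 2.1.

Let $a(x)$ be the probability of reporting $b$, and let $F=x^2/2-n^{-1}\ln a$. This report contributes
$$e^{-\lambda b}(2\pi)^{-m/2}\int e^{nH}\,d\xi,\qquad H=\lambda\big(F(x')-F(x)\big)-F(x).$$
On $(0,2)$, Lemma A.2 gives $0\le F'\le ce^x/2$ and $F\ge c(e^x-1)/2-\tau$. On $(2,\infty)$, we have $F'=x\le x^2/2\le F$. Thus $0\le F'\le F+c/2+\tau$ almost everywhere.

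As $F$ is uniformly bounded on $[0,3]$, Grönwall's inequality gives $H\le c/2+\tau+o(1)$ there. For $x\ge3$ and $\lambda\ge1$,
$$H\le x+\frac1{2\lambda}-\frac{x^2}{2}\le-\frac x4.$$
The contribution of the report $b$ is therefore at most $O(n^{m/2})\,e^{-n(\tau-o(1))}\to0$. So the accountant is eventually $\alpha$-ex-post RDP. Let $\tau\to0$ and $c\downarrow c_R$. ∎
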